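# Robust Imitation under Support-Preserving Total-Variation Uncertainty Has Approximation Threshold 1/(1−γ) Unless P = NP

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Distributionally robust behavioral cloning (DR-BC) tries to match an expert's worst-case value without knowing the reward. We ask how close an efficient method can come to the best policy for this goal, scoring a policy by its largest robust value gap over all bounded rewards. We consider finite models with known nominal dynamics, a deterministic expert, and the support-preserving total-variation uncertainty sets of DR-BC. Fix a discount $\gamma\in[1/2,1)$ and a positive radius, and let $H=1/(1-\gamma)$. For a known expert and the radii that DR-BC allows, the DR-BC objective has approximation ratio exactly $H^2$, and its dual form has no finite ratio. Stopping the loss at the first mistake gives ratio $(1+\varepsilon)H$ in polynomial time. Our main result is that no polynomial-time algorithm has ratio $H-\varepsilon$ unless P = NP. This holds even for choosing between two policies with a known expert, a problem that is exactly solvable at radius zero. It also holds for an unrestricted learner with incomplete demonstrations. The same lower bound holds for KL sets, and the two-policy problem has an $\Omega(H)$ lower bound for every $f$-divergence.**

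*Index Terms*— **Imitation Learning, Robust Markov Decision Processes, Hardness of Approximation**

## I. Introduction

A student driver can brake later than the instructor and still be just as safe. A good imitator should therefore distinguish harmless deviations from harmful ones. When the dynamics are fixed and known, this is easy: compare the long-run distributions of states and actions. We show that when the dynamics may be perturbed, however slightly, the distinction becomes NP-hard. In the worst case an efficient learner cannot tell a mistake that costs one step from a mistake that costs the whole horizon.

**Imitation Learning:** Behavioral cloning (BC) with error $\varepsilon$ can lose order $\varepsilon H^2$ in value [2]. Apprenticeship learning and adversarial imitation instead minimize the value gap under the worst reward [3]–[5]. In a known finite model this is a linear program [4]. A constant approximation factor, plus a sampling error, remains achievable for finite misspecified policy classes [6]. Computational barriers to misspecified imitation are known for autoregressive models and trajectory Hellinger distance [7]. Our barrier appears in tabular models and is caused by robustness. Our upper bound adapts the familiar device of following the learner until its first deviation from the expert [2], [8], [9].

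**Robust RL:** Rectangular robust Markov decision processes (RMDPs) are solvable by dynamic programming [10], [11]. Panaganti, Xu, Kalathil and Ghavamzadeh [1] posed imitation in this model. They introduced DR-BC and bounded the robust value gap by $2H^2$ times its loss. Agrawal et al. [12], [13] observed that the DR-BC adversary can use distributions that no model produces, and added flow constraints. To our knowledge, no approximation ratio has been established for robust imitation.

Several neighboring problems are known to be hard. They include comparing two policies under a common worst-case model and a fixed reward [14], [15], planning with robust constraints [16], and minimax regret under reward uncertainty [17]. Here each policy faces its own worst model, so the comparison is easy for every fixed reward. The closest geometric problem is zonotope containment, which is coNP-complete [18], [19]. These results do not give an approximation threshold in terms of the horizon.

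**Main Contributions:** All ratios refer to finite models, deterministic experts, and perturbations that stay within the nominal support, as in [1]. The uncertainty is in total variation unless stated otherwise.

**(i)** For a known expert and the radii of [1], the DR-BC objective has ratio exactly $H^2$. Its dual form, BC and nominal occupancy matching have no finite ratio (Theorem 1).

**(ii)** Given the nominal model, a stopped version of the loss attains ratio $(1+\varepsilon)H$ (Theorem 2).

**(iii)** Ratio $H-\varepsilon$ is unattainable in polynomial time unless P = NP, for each fixed discount $\gamma\ge1/2$ and positive radius (Theorem 3). A number of demonstrations polynomial in the number of states does not remove the barrier unless NP = RP (Theorem 4).

**(iv)** The bound $H-\varepsilon$ extends to KL sets. For two policies, an $\Omega(H)$ bound holds for every $f$-divergence (Theorem 5).

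## II. Approximating the Robust Imitation Gap

### A. Problem Formulation

A *model* has a finite state set $\mathcal S$, finite action sets $\mathcal A(s)$, a nominal kernel $P^o$ and an initial distribution $\mu$. We allow the action set to depend on the state. Numbers are rational and written in binary. Policies are stationary and may be randomized.

Fix $\gamma\in[1/2,1)$ and a radius $\rho\in(0,1]$. Following [1], the uncertainty set is

$$\mathcal P=\bigotimes_{s,a}\mathcal P_{s,a},\qquad \mathcal P_{s,a}=\{q\in\Delta(\mathcal S): q\ll P^o_{s,a},\ D_{\rm TV}(q,P^o_{s,a})\le\rho\}.\tag{1}$$

Put

$$H=\frac1{1-\gamma},\qquad \rho_{\rm r}=\gamma\rho H,\qquad \kappa=\frac{\rho_{\rm r}}{1+\rho_{\rm r}}.$$

The regime studied in [1] is $\rho_{\rm r}\le1$.

For a reward $r(s,a)\in[0,1]$, let $V^{\rm rob}_\pi$ be the least expected discounted return of $\pi$ from $\mu$ over $P\in\mathcal P$. It is convenient to use the cost $c=1-r$. Write $\sigma_{s,a}(u)=\max_{q\in\mathcal P_{s,a}}q^\top u$. By [10], [11], we have $V^{\rm rob}_\pi=H-\mu^\top J_\pi$, where $J_\pi\in[0,H]^{\mathcal S}$ is the unique solution of

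$$J_\pi(s)=\sum_a\pi(a|s)\big[c(s,a)+\gamma\sigma_{s,a}(J_\pi)\big].\tag{2}$$

The *robust imitation gap* of $\pi$ to an expert $\pi_e$ is

$$G(\pi,\pi_e)=\sup_r\big(V^{\rm rob}_{\pi_e}-V^{\rm rob}_\pi\big).$$

This is the smallest sub-optimality bound valid for every reward. Any reward-free guarantee, such as [1, Theorem 3], is an upper bound on $G$.

The learner receives the model, a dataset $\mathcal D_e$ of state-action pairs from a deterministic expert, and a policy class $\Pi$. The class is either an explicit list or the set of all policies. Let $E(s)=\{a\}$ if $(s,a)\in\mathcal D_e$, and let $E(s)=\mathcal A(s)$ if $s$ is not in the data. The expert is *known* if every $E(s)$ is a singleton.

Let $G(\pi)$ be the maximum of $G(\pi,\pi_e)$ over deterministic experts with $\pi_e(s)\in E(s)$ for all $s$. An algorithm has *ratio* $C$ if its output $\hat\pi\in\Pi$ always satisfies

$$G(\hat\pi)\le C\inf_{\pi\in\Pi}G(\pi).$$

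*Remark 1.* At radius zero, $G(\pi,\pi_e)$ is $H$ times the total variation distance between the two normalized state-action occupancy measures. Minimizing this distance, which we call *occupancy matching*, has ratio 1 for a list and a known expert. For the class of all policies, the triangle inequality gives ratio 2 to every deterministic policy that agrees with the data.

### B. Need for a Different Loss

Let $\ell(s)=D_{\rm TV}(\pi(\cdot|s),\pi_e(\cdot|s))$. Let $d_P$ be the expert's normalized discounted state distribution under $P$. Three losses appear in [1]:

$$L_{\rm bc}=d_{P^o}^\top\ell,\qquad L_{\rm drbc}=\max_{P\in\mathcal P}d_P^\top\ell,\qquad L_{\rm dual}=\max_{d\ll d_{P^o},\ D_{\rm TV}(d,d_{P^o})\le\rho_{\rm r}}d^\top\ell .$$

The second is the DR-BC objective. The third is the quantity whose dual formula is minimized, on samples, by the DR-BC algorithm.

**Theorem 1** (Ratios of existing objectives)**.** *Let $0<\rho_{\rm r}\le1$, let the expert be known, and let $\Pi$ be a list.*

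*(a) Minimizing $L_{\rm bc}$, minimizing $L_{\rm dual}$ and nominal occupancy matching have no finite ratio.*

*(b) Minimizing $L_{\rm drbc}$ has ratio $H^2$ and no smaller ratio.*

*Remark 2.* The examples are in Section IV. One of them shows that the identity $L_{\rm drbc}=L_{\rm dual}$ stated in [1, Proposition 2] can fail, so we keep the two losses separate.

### C. Stopping at the First Mistake

Define

$$(Tu)(s)=\ell(s)+\gamma\sum_a\min\{\pi(a|s),\pi_e(a|s)\}\,\sigma_{s,a}(u).\tag{3}$$

Let $h$ be the fixed point of $T$, and put $L_{\rm stop}(\pi,\pi_e)=\mu^\top h$. For a deterministic expert, this is the worst-case expectation of $\gamma^{t}$, where $t$ is the time of the learner's first mistake.

To handle incomplete data, set $g_{s,a}(u)=1-\gamma\sigma_{s,a}(u)$ for $u\in[0,1]^{\mathcal S}$, and define

$$(T_\pi u)(s)=1-\min_{a\in E(s)}\pi(a|s)g_{s,a}(u),\qquad (T_*u)(s)=1-\Big(\sum_{a\in E(s)}\frac1{g_{s,a}(u)}\Big)^{-1}.$$

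> **Algorithm 1** Stopped DR-BC
>
> 1. **Input:** Model, dataset $\mathcal D_e$, class $\Pi$, accuracy $\xi$.
> 2. If $\Pi$ is a list, iterate each $T_\pi$ to obtain $u_\pi$ within $\xi$ of its fixed point. **Output** a minimizer of $\mu^\top u_\pi$.
> 3. If $\Pi$ contains all policies, iterate $T_*$ to obtain $u\in[0,1]^{\mathcal S}$ within $\xi$ of its fixed point. **Output** $\hat\pi(a|s)\propto\mathbb 1\{a\in E(s)\}/g_{s,a}(u)$.

**Theorem 2** (Stopped DR-BC guarantee)**.** *For any nonempty compact sets $\mathcal P_{s,a}$, any policy $\pi$ and any deterministic expert,*

$$L_{\rm drbc}\le L_{\rm stop}\le G(\pi,\pi_e)\le H L_{\rm stop}\le H^2L_{\rm drbc}.\tag{4}$$

*For a stochastic expert, the second inequality becomes $L_{\rm stop}\le2G(\pi,\pi_e)$ and the others are unchanged.*

*For the sets (1) and $\varepsilon\in(0,1)$, Algorithm 1 with a suitable $\xi$ has ratio $(1+\varepsilon)H$. Its running time is polynomial in the input length, $H$ and $\log(1/\varepsilon)$.*

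*Remark 3.* Unlike the algorithm of [1], Algorithm 1 uses $P^o$. The lower bounds below also give the learner $P^o$, so they cover methods that do without it.

### D. Limits of Efficient Robust Imitation

The bound $G\le HL_{\rm stop}$ charges the whole horizon for each first mistake, without examining where the mistake leads. The next theorem shows that examining this cannot improve the ratio in polynomial time, even by a constant factor.

**Theorem 3** (Approximation threshold)**.** *Fix rational $\gamma\in[1/2,1)$, $\rho\in(0,1]$ and $\varepsilon\in(0,1/2)$. Given a model and deterministic policies $\pi,\pi_e$, it is NP-hard to distinguish*

$$G(\pi,\pi_e)\le\kappa(1+\varepsilon)\qquad\text{from}\qquad G(\pi,\pi_e)\ge\kappa(H-\varepsilon).$$

*Unless P = NP, no deterministic polynomial-time algorithm has ratio $H-\varepsilon$ in either of these cases:*

*(a) the expert is known and $\Pi$ is a list of two deterministic policies;*

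*(b) $\Pi$ is the class of all policies and the data may be incomplete.*

In the hard models, all nonzero transition probabilities exceed a positive constant depending only on $\gamma,\rho,\varepsilon$.

We next turn to the sampling model of [1], where the data are i.i.d. pairs $(s,\pi_e(s))$ with $s\sim d_{P^o}$. Call a model *$\varepsilon$-easy* if a single policy is within $\kappa(1+\varepsilon)$ of the optimal robust value for every reward. On such a model, a learner with unlimited computation reaches this accuracy with no demonstrations.

**Theorem 4** (Computational gap with demonstrations)**.** *Fix $\gamma,\rho,\varepsilon$ as in Theorem 3, and fix a polynomial $N$. Unless NP = RP, no randomized polynomial-time learner, given the model and $N(|\mathcal S|)$ expert pairs, guarantees*

$$\mathbb E\big[V^{\rm rob}_{\pi_e}-V^{\rm rob}_{\hat\pi}\big]\le\kappa(H-\varepsilon)$$

*for all $\varepsilon$-easy models, all rewards and all deterministic robust-optimal experts.*

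*Remark 4.* At $\rho_{\rm r}=1$ we have $\kappa=1/2$. Some policy then loses about half of one step's reward, while efficient learners can lose about half of the entire value range. The hard models in Theorem 4 have transition probabilities of order $1/N(|\mathcal S|)$.

**Theorem 5** (Other divergences)**.** *Fix rational $\gamma\in[1/2,1)$ and any $\rho>0$. Keep the condition $q\ll P^o_{s,a}$ in (1), and assume P ≠ NP.*

*(a) If $D_{\rm TV}$ is replaced by $D_{\rm KL}(q\|P^o_{s,a})$, then statements (a) and (b) of Theorem 3 still hold.*

*(b) Replace $D_{\rm TV}$ by the $f$-divergence of any convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. For an absolute constant $c_0>0$, no deterministic polynomial-time algorithm has ratio $c_0H$ for a known expert and two deterministic policies. This holds even if each transition has at most two successors.*

*Remark 5.* The expert in [1] is assumed to be robust-optimal. For deterministic experts, every lower bound on $G$ used for Theorems 1–4 and 5(a) is witnessed by a reward for which the expert is robust-optimal from every state. These results therefore remain true if the supremum defining $G$ is restricted to such rewards. Theorem 5(b) uses all rewards.

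## III. Analysis Details

### A. Useful Technical Results

We use three published results.

**Lemma 6** ([20])**.** *For some $\delta>0$, a polynomial-time map sends Boolean formulas to 5-regular graphs with the following properties. A satisfiable formula gives a 3-colorable graph. An unsatisfiable formula gives a graph in which every 3-coloring leaves at least a $\delta$ fraction of the edges monochromatic.*

**Lemma 7** ([21])**.** *Suppose a one-round two-prover game has value at most $1-\delta'$ and at most six answers per question. Then its $t$-fold parallel repetition has value at most $\omega^t$, where $\omega<1$ depends only on $\delta'>0$.*

**Lemma 8** ([22])**.** *For some rational $0<\alpha_0<\alpha_1\le1$, a polynomial-time map sends formulas to edge-weighted graphs with the following properties. The maximum cut has at least an $\alpha_1$ fraction of the weight if the formula is satisfiable, and at most an $\alpha_0$ fraction otherwise.*

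Each $\sigma_{s,a}$ is monotone, subadditive and positively homogeneous, and it commutes with adding constants. Hence $T$ and $T_\pi$ are monotone $\gamma$-contractions in the supremum norm. Iterating gives the *comparison principle*: $u\le Tu$ implies $u\le h$, and $u\ge Tu$ implies $u\ge h$.

A *waiting state* $w$ has one action. Nominally it stays at $w$ with probability $1-p$. Otherwise it moves to a uniformly random member of a set of other states, called its *exits*. Let $M_\pi(w)$ be the maximum of $J_\pi$ over the exits. At states with one action we write $c(s)$ for the cost.

**Lemma 9.** *For every cost and all policies $\pi,\pi'$,*

$$\big|J_\pi(w)-Hc(w)-\kappa\,(M_\pi(w)-Hc(w))_+\big|\le pH^2,\tag{5}$$

$$J_\pi(w)-J_{\pi'}(w)\le\kappa\,(M_\pi(w)-M_{\pi'}(w))_++2pH^2.\tag{6}$$

*Proof.* Let $u\in[0,H]^{\mathcal S}$ have maximum $M$ over the exits. We claim that

$$|\sigma_w(u)-u(w)-\rho(M-u(w))_+|\le pH.\tag{7}$$

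A feasible distribution puts mass at most $\rho+p$ on the exits, which gives the upper bound on $\sigma_w(u)$. For the lower bound, use $(1-\rho)P^o_w+\rho\delta_z$, where $z$ maximizes $u$ over $w$ and its exits.

Now take $u=J_\pi$, and let $\Psi(x)=(1-\gamma)x-\gamma\rho(M-x)_+$. By (2) and (7), $|\Psi(J_\pi(w))-c(w)|\le pH$. The function $\Psi$ has slope at least $1/H$, and it equals $c(w)$ at $x=Hc(w)+\kappa(M-Hc(w))_+$. This proves (5), and (6) follows by subtraction. □

### B. Proof of Theorem 2

*The inequalities.* Put $b=\min\{\pi,\pi_e\}$. At state $s$, both $\pi-b$ and $\pi_e-b$ have total mass $\ell(s)$. Every bracket in (2) lies in $[0,H]$. So for any cost, the difference $D=J_\pi-J_{\pi_e}$ satisfies

$$D(s)\le H\ell(s)+\gamma\sum_a b(a|s)\big[\sigma_{s,a}(J_\pi)-\sigma_{s,a}(J_{\pi_e})\big]\le H\ell(s)+\gamma\sum_ab(a|s)\sigma_{s,a}(D).$$

Thus $D/H\le T(D/H)$, and $G\le HL_{\rm stop}$.

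Let $u\ge0$ be the robust cost function of $\pi$ for the cost $\ell(s)$. Since $b\le\pi$, we have $u\ge Tu$ and hence $u\ge h$. For a deterministic expert, the cost $\mathbb 1\{a\ne\pi_e(s)\}$ gives $J_{\pi_e}=0$ and $J_\pi=u$. Therefore $G\ge L_{\rm stop}$.

For a stochastic expert, let $U_s=\{a:\pi(a|s)>\pi_e(a|s)\}$ and take

$$c(s,a)=\tfrac12\big(1+\mathbb 1\{a\in U_s\}-\pi_e(U_s|s)\big).$$

Then $J_{\pi_e}=H/2$ and $J_\pi=(H+u)/2$, so $G\ge L_{\rm stop}/2$.

Finally, let $v$ be the expert's robust cost function for the cost $\ell(s)$, so that $\mu^\top v=HL_{\rm drbc}$. Since $b\le\pi_e$, comparison gives $v\ge h$. Also,

$$v(s)\le(1+\gamma H)\ell(s)+\gamma\sum_ab(a|s)\sigma_{s,a}(v).$$

As $1+\gamma H=H$, comparison gives $v\le Hh$. This proves the two outer inequalities in (4).

*The algorithm.* The operator $T_\pi$ is the statewise maximum of (3) over the experts consistent with the data. Its fixed point $h_\pi$ dominates their fixed points, and equals that of an expert who chooses maximizing actions. Hence

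$$\mu^\top h_\pi\le G(\pi)\le H\mu^\top h_\pi.\tag{8}$$

The quantity $\min_{a\in E(s)}\pi(a|s)g_{s,a}(u)$ is largest when $\pi(a|s)\propto1/g_{s,a}(u)$ on $E(s)$. So $T_*=\min_\pi T_\pi$ is a monotone $\gamma$-contraction, and its fixed point satisfies $h_*\le h_\pi$ for all $\pi$.

In step 3 we have $T_{\hat\pi}u=T_*u$. Consequently $\|h_{\hat\pi}-h_*\|_\infty\le\gamma\|h_{\hat\pi}-h_*\|_\infty+2\gamma\xi$. In both steps, the output therefore minimizes $\mu^\top h_\pi$ up to an additive error of $2H\xi$.

It remains to make this error multiplicative. Let $\theta$ be the least positive number among $1/2$, the entries of $\mu$ and $P^o$, and the numbers $1-\pi(a|s)$ for listed policies. Put $\Delta=\theta^2(\gamma\theta)^{|\mathcal S|}$.

For a listed $\pi$, call $s$ *open* if $\pi(a|s)<1$ for some $a\in E(s)$. For $T_*$, call $s$ open if $|E(s)|\ge2$. The corresponding fixed point is at least $\theta$ at open states. At any other state there is one prescribed action $a$, and the operator equals $\gamma\sigma_{s,a}$.

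If prescribed actions can reach an open state from $\mu$ under $P^o$, a shortest path shows that the value is at least $\Delta$. Otherwise the value is zero, by the support condition in (1). In that case the output of step 3 also has value zero, because it takes the prescribed actions. Choosing $\xi=\varepsilon\Delta/(2H)$ therefore gives

$$\mu^\top h_{\hat\pi}\le(1+\varepsilon)\min_{\pi\in\Pi}\mu^\top h_\pi,$$

and (8) gives the ratio. Each $\sigma_{s,a}$ is a linear program, and $O(H\log(1/\xi))$ iterations rounded to precision $\xi/(4H)$ suffice. □

### C. The Hard Models

We first build a covering problem, following the route from two-prover games to red-blue set cover [23]. The random color permutations come from zero-knowledge proofs [24], and were used for inapproximability in [20]. They will let us extract information from an arbitrary randomized policy.

**Lemma 10.** *Fix $\eta\in(0,1)$. A polynomial-time map sends a formula $\psi$ to a set $X$ and a list $(A_i,B_i)_{i\in I}$ of nonempty subsets of $X$. Their sizes are bounded in terms of $\eta$, and the following hold.*

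*(i) If $\psi$ is unsatisfiable, then for every $c:X\to[0,1]$,*

$$\mathbb E_{i\in I}\Big(\max_{A_i}c-\max_{B_i}c\Big)_+\le\eta .$$

*(ii) If $\psi$ is satisfiable, there is a random set $Z\subseteq X$ that always meets at most an $\eta$ fraction of the $B_i$. For each $i$, the set $Z\cap A_i$ consists of one element, which is uniform on $A_i$.*

*Proof.* Take the graph from Lemma 6 and consider the following game. The first prover receives a random edge and answers one of its six proper colorings. The second receives a random endpoint of that edge and answers a color. They win if they agree at that endpoint.

If $\psi$ is unsatisfiable, the value is at most $1-\delta/2$. Let $\omega$ be given by Lemma 7. Choose $t$ with $\omega^t\le\eta^3$ and $\eta3^t\ge1$, and put $n=\lfloor\eta3^t\rfloor\ge\eta3^t/2$.

Let $X$ consist of the pairs $(\mathbf e,\mathbf b)$, where $\mathbf e$ is a $t$-tuple of edges and $\mathbf b$ gives a proper coloring of each edge separately. Let $A_{\mathbf e}$ be the set of the $6^t$ pairs with first entry $\mathbf e$. For a vertex tuple $\mathbf v$ and $\chi\in\{1,2,3\}^t$, define

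$$C_{\mathbf v,\chi}=\{(\mathbf e,\mathbf b):\ v_j\in e_j\text{ and }b_j(v_j)=\chi_j\text{ for all }j\}.$$

This set has $10^t$ elements. An index $i$ consists of one tuple $\mathbf e$ and an arbitrary sequence of $n$ pairs $(\mathbf v,\chi)$. Set $A_i=A_{\mathbf e}$, and let $B_i$ be the union of the $n$ sets $C_{\mathbf v,\chi}$. There are polynomially many indices because $t$ and $n$ are constants.

For (ii), fix a proper coloring of the graph. In each of the $t$ coordinates, apply an independent uniform permutation of the three colors. Let $Z$ contain, for every $\mathbf e$, the answer induced by these $t$ colorings. This answer is uniform on $A_{\mathbf e}$. For each $\mathbf v$, the set $Z$ meets $C_{\mathbf v,\chi}$ for only one $\chi$. So $Z$ meets at most an $n3^{-t}\le\eta$ fraction of the $B_i$.

For (i), first let $c$ be the indicator of a set $Z$. Define

$$\Lambda(\mathbf v)=\{\chi:Z\cap C_{\mathbf v,\chi}\neq\emptyset\},\qquad K=\mathbb E_{\mathbf v}|\Lambda(\mathbf v)|,\qquad \nu=\Pr_{\mathbf e}[Z\cap A_{\mathbf e}\ne\emptyset].$$

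In the repeated game, let the first prover answer from $Z\cap A_{\mathbf e}$ when this set is nonempty. Let the second answer uniformly from $\Lambda(\mathbf v)$ when possible. Whenever $Z$ meets $A_{\mathbf e}$, they win with probability $1/|\Lambda(\mathbf v)|$. The question $\mathbf v$ is uniform because the graph is regular. By Cauchy–Schwarz, with $0/0=0$,

$$\nu^2\le\mathbb E\left[\frac{\mathbb 1\{Z\cap A_{\mathbf e}\neq\emptyset\}}{|\Lambda(\mathbf v)|}\right]\cdot\mathbb E|\Lambda(\mathbf v)|\le\omega^tK.$$

The components of a uniform index are independent. So the fraction of indices for which $Z$ meets $A_i$ and misses $B_i$ is

$$\nu(1-K3^{-t})^n\le\sqrt{\omega^tKe^{-\eta K}}\le\sqrt{\omega^t/\eta}\le\eta .$$

For general $c$, apply this bound to $Z=\{c>\tau\}$ and integrate over $\tau\in[0,1]$. □

Now fix a constant $k$, set $\eta=\varepsilon/(4kH)$, and take a rational $p$ with

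$$0<p\le\kappa\varepsilon/(8H^2).\tag{9}$$

Given formulas $\psi_1,\dots,\psi_k$, Lemma 10 gives lists $(A^m_i,B^m_i)_{i\in I^m}$ on sets $X^m$, which we take to be disjoint. Define a model $\mathcal M(\psi_1,\dots,\psi_k)$ of polynomial size with three kinds of states.

- Each $x\in\bigcup_mX^m$ is an absorbing state with one action.
- Each $\mathbf a\in\prod_mX^m$ gives a *decision state* $y_{\mathbf a}$ with actions $1,\dots,k$. Action $m$ leads to $a_m$ with certainty.
- Each $\mathbf i\in\prod_mI^m$ gives a waiting state $w_{\mathbf i}$. Its exits are the decision states $y_{\mathbf a}$ with $\mathbf a\in\prod_mA^m_{i_m}$, together with the absorbing states in $\bigcup_mB^m_{i_m}$.

The initial distribution is uniform on the waiting states. By the support condition, only their transitions can be perturbed.

Let $\pi^m$ be the policy that plays $m$ at every decision state. For a policy $\pi$ and a set $Y$ of actions, define

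$$\bar\pi(Y)=\mathbb E_{\mathbf i}\ \mathbb E_{\mathbf a\in\prod_mA^m_{i_m}}\ \pi(Y|y_{\mathbf a}),$$

where both averages are uniform. This is a probability distribution on $\{1,\dots,k\}$, and it can be computed in polynomial time.

**Lemma 11.** *(i) If $\psi_m$ is unsatisfiable, then $G(\pi^m,\pi')\le\kappa(1+\varepsilon)$ for every policy $\pi'$. In particular, the model is $\varepsilon$-easy.*

*(ii) Suppose that $\psi_m$ is satisfiable for all $m\in Y$, and let $j\notin Y$. There is a random reward for which $\pi^j$ is always robust-optimal from every state, and such that every policy $\pi$ satisfies*

$$\mathbb E_r\big[V^{\rm rob}_{\pi^j}-V^{\rm rob}_\pi\big]\ge\kappa\big(H\bar\pi(Y)-\varepsilon/2\big).$$

*Proof.* (i) Fix a cost and a waiting state $w_{\mathbf i}$. Abbreviate $A=A^m_{i_m}$ and $B=B^m_{i_m}$. An absorbing exit $x$ has robust cost $Hc(x)$ under both policies. In particular, $M_{\pi'}\ge H\max_Bc$. Under $\pi^m$, a decision exit has robust cost at most $1+\gamma H\max_Ac$. Hence

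$$(M_{\pi^m}-M_{\pi'})_+\le1+H\Big(\max_Ac-\max_Bc\Big)_+ .$$

Average (6) over $\mathbf i$ and apply Lemma 10(i). The gap is at most $\kappa(1+H\eta)+2pH^2\le\kappa(1+\varepsilon)$.

(ii) For $m\in Y$, draw independent sets $Z^m$ as in Lemma 10(ii). Give cost 1 to the absorbing states in these sets, and to the actions in $Y$ at decision states. All other costs are zero.

Action $j$ has zero cost-to-go at every decision state, so $\pi^j$ is robust-optimal everywhere. Moreover, $M_{\pi^j}(w_{\mathbf i})=0$ unless some $Z^m$ meets $B^m_{i_m}$. By (5),

$$\mu^\top J_{\pi^j}\le\kappa Hk\eta+pH^2 .$$

Now fix $\mathbf i$. For $m\in Y$, let $a_m$ be the element of $Z^m\cap A^m_{i_m}$. For $m\notin Y$, draw $a_m$ independently and uniformly from $A^m_{i_m}$. Then $\mathbf a$ is uniform on $\prod_mA^m_{i_m}$, and

$$M_\pi(w_{\mathbf i})\ge J_\pi(y_{\mathbf a})=(1+\gamma H)\,\pi(Y|y_{\mathbf a})=H\pi(Y|y_{\mathbf a}).$$

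By (5), $\mathbb E_r[\mu^\top J_\pi]\ge\kappa H\bar\pi(Y)-pH^2$. Subtract the two bounds and use $Hk\eta=\varepsilon/4$ and (9). □

### D. Proofs of Theorems 3 and 4

*Proof of the gap statement and Theorem 3(a).* Take $k=3$, equality in (9), and the expert $\pi^3$. The formula $\psi_3$ is arbitrary. For $m\in\{1,2\}$, Lemma 11 with $Y=\{m\}$ gives

$$G(\pi^m,\pi^3)\ \begin{cases}\le\kappa(1+\varepsilon)&\text{if }\psi_m\text{ is unsatisfiable},\\ \ge\kappa(H-\varepsilon)&\text{if }\psi_m\text{ is satisfiable}.\end{cases}$$

This proves the gap statement.

For (a) we use Selman's self-reduction argument [25]. Suppose that an algorithm has ratio $H-\varepsilon'$. Build the models with $\varepsilon=\varepsilon'/(H+1)$, so that

$$(H-\varepsilon')(1+\varepsilon)<H-\varepsilon.\tag{10}$$

Given a formula $\varphi$, let $\psi_1,\psi_2$ be its two restrictions on the first variable. Run the algorithm on the list $\{\pi^1,\pi^2\}$, and discard the formula whose policy it returns.

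If exactly one restriction is satisfiable, (10) forces the algorithm to return the policy of the other. So the retained formula is satisfiable exactly when $\varphi$ is. Repeating this for each variable decides satisfiability in polynomial time. □

*Proof of Theorem 4.* An unrestricted learner can mix its actions, so we use a larger $k$ and prune a list of formulas, in the manner of [26]. Suppose that the learner exists, and take $k=\lceil8H/\varepsilon\rceil$.

Given formulas $\varphi_1,\dots,\varphi_k$, we show how to discard one while preserving satisfiability of their disjunction with high probability. Any choice is safe unless exactly one formula, say $\varphi_j$, is satisfiable. We therefore analyze that case. In the other cases, we stop the learner at its time bound and replace any invalid output by an arbitrary policy.

Put $\psi_m=\bigvee_{l\ne m}\varphi_l$. Then $\psi_j$ is unsatisfiable and every other $\psi_m$ is satisfiable. Build $\mathcal M(\psi_1,\dots,\psi_k)$ with

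$$p=\frac{\kappa\varepsilon}{8H^2(N+1)},\qquad N=N(|\mathcal S|).$$

This is well defined because the state set does not depend on $p$. The model is $\varepsilon$-easy by Lemma 11(i).

Suppose first that the learner receives demonstrations of $\pi^j$. The law of its output $\pi$ does not depend on the reward. Average its guarantee over the reward from Lemma 11(ii), with $Y=\{1,\dots,k\}\setminus\{j\}$. This gives

$$H-\varepsilon\ge H\big(1-\mathbb E\,\bar\pi(j)\big)-\varepsilon/2,\qquad\text{so}\qquad\mathbb E\,\bar\pi(j)\ge\frac{\varepsilon}{2H}.$$

We can simulate the demonstrations without knowing $j$. Each waiting state satisfies

$$d_{P^o}(w)=\frac{\mu(w)}{1+\gamma pH}\ge(1-pH)\mu(w).$$

So $N$ draws from $\mu$, each paired with its only action, are within total variation distance $NpH\le\varepsilon/(4H)$ of the true data. On these simulated data,

$$\mathbb E\,\bar\pi(j)\ge\varepsilon/(4H)\ge2/k.$$

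Run the learner $R$ times independently, average the vectors $\bar\pi$, and discard a formula with the smallest average. That average is at most $1/k$. By Hoeffding's inequality, $\varphi_j$ is discarded with probability at most $e^{-2R/k^2}$.

To decide a formula with $n$ variables, maintain fewer than $k$ of its restrictions. Split each on the next variable, then discard formulas, examining $k$ at a time, until fewer than $k$ remain. Accept if a true restriction remains after the last variable.

There are at most $kn$ discards. With $R=\lceil k^2\ln(3kn)\rceil$, a satisfiable formula is accepted with probability at least $2/3$. An unsatisfiable formula is never accepted. Hence NP = RP. □

*Proof of Theorem 3(b).* Run an algorithm of ratio $H-\varepsilon'$ on the empty dataset. On an $\varepsilon$-easy model, $\inf_\pi G(\pi)\le\kappa(1+\varepsilon)$. With $\varepsilon$ as in (10), the algorithm therefore meets the guarantee of Theorem 4 with $N=0$. It is deterministic, so one run per discard suffices and the procedure above makes no errors. Hence P = NP. □

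### E. Proof of Theorem 5

*Part (a).* The proofs of Theorem 3(a) and (b) use the uncertainty set only through (7) and the fact that deterministic transitions cannot be perturbed. Their waiting states have at most $n_0$ exits, for a constant $n_0$ independent of $p$.

Suppose that a waiting state has $n$ exits, and that $q$ puts total mass $v$ on them. Writing $\mathrm{Ent}$ for Shannon entropy, we have

$$D_{\rm KL}(q\|P^o_w)=v\log(n/p)-(1-v)\log(1-p)-\mathrm{Ent}(q).$$

Feasibility implies $v\le(\rho+\log(n_0+1))/\log(1/p)$. On this range of $v$, the divergence equals $v\log(1/p)+o(1)$, uniformly as $p\to0$.

Put $\beta=\rho/\log(1/p)$. Every feasible $q$ has $v\le(1+o(1))\beta$, and every $q\ll P^o_w$ with $v\le(1-o(1))\beta$ is feasible. So (7) holds with $\beta$ in place of $\rho$ and with error $\zeta H$, where $\zeta=o(\beta)$.

Lemma 9 then holds with $\zeta$ in place of $p$, and with $\kappa$ replaced by $\kappa'=\gamma\beta/(1-\gamma+\gamma\beta)$. For $\beta\le1$ we have $\kappa'\ge\gamma\beta$. A small enough constant $p$ therefore gives $\zeta\le\kappa'\varepsilon/(8H^2)$, which replaces (9). Lemma 11 and both ratio arguments now apply with $\kappa'$.

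*Part (b).* We encode a signed cut problem, as is done for zonotopes in [19]. The two extra vertices below follow the reduction from maximum cut to sparsest cut in [27].

Choose a rational $p\in(0,1/4)$ with $pf(2)+(1-p)f\big(\frac{1-2p}{1-p}\big)\le\rho$. This is possible because $f$ is continuous at 1. In a transition with two successors, nominal probability $p$ can then be perturbed over an interval $[p_-,p_+]$ with $p_-\le p\le p_+/2$.

Let $\phi(\tau)=\max\{p_-\tau,p_+\tau\}$. This function is $p_+$-Lipschitz and positively homogeneous. It satisfies $\phi(\tau)+\phi(-\tau)=(p_+-p_-)|\tau|$.

Take the graph from Lemma 8 and add two vertices $o,o'$. For vertex costs in $[0,1]$, define

$$\Phi(c)=\mathbb E_{uv}\Big[|c_u-c_v|-\tfrac12\sum_{z\in\{u,v\}}\big(|c_z-c_o|+|c_z-c_{o'}|\big)\Big]+(1-\alpha_0)|c_o-c_{o'}|,$$

where the edge $uv$ is drawn in proportion to its weight.

For Boolean $c$ with $c_o=c_{o'}$, the triangle inequality gives $\Phi(c)\le0$. For Boolean $c$ with $c_o\ne c_{o'}$, the value $\Phi(c)$ is the cut fraction minus $\alpha_0$. In general, $\Phi(c)=\int_0^1\Phi(\mathbb 1\{c>\tau\})\,d\tau$. So $\max\Phi\le0$ for an unsatisfiable formula, and $\max\Phi\ge\alpha_1-\alpha_0$ for a satisfiable one.

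Write $\Phi$ as a sum of terms $\lambda|c_u-c_v|$, with $W=\sum|\lambda|\le4$. Make every vertex an absorbing state with one action. For each term and each of its two orderings $(u,v)$, add three states $w,x,y$.

- The state $w$ has initial mass $|\lambda|/(2W)$ and one action. Nominally it moves to $x$ with probability $p$, and otherwise to $y$.
- The state $y$ has one action, which leads to $v$.
- The state $x$ has two actions, which lead to $u$ and to $v$. If $\lambda>0$, the learner chooses $u$ and the expert chooses $v$. If $\lambda<0$, the choices are reversed.

For either policy, $J(w)=c(w)+\gamma J(y)+\gamma\phi(J(x)-J(y))$. The argument of $\phi$ is within 1 of $\gamma H(c_u-c_v)$ if the policy chooses $u$. It is within 1 of zero if the policy chooses $v$. Summing over terms and orderings gives

$$\mu^\top(J_\pi-J_{\pi_e})=\frac{\gamma^2H(p_+-p_-)}{2W}\,\Phi(c)+\mathrm{err},\qquad|\mathrm{err}|\le2\gamma p_+ .$$

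The error vanishes when all costs outside the absorbing states are zero. Thus $G\le2\gamma p_+$ in the unsatisfiable case, and $G\ge\gamma^2Hp_+(\alpha_1-\alpha_0)/16$ in the satisfiable case. These bounds differ by a factor of at least $(\alpha_1-\alpha_0)H/64$.

For two formulas, take the disjoint union of their models with equal initial weights. Let the $m$-th policy deviate from the expert only in the $m$-th part. The self-reduction used for Theorem 3(a) then applies, with $c_0=(\alpha_1-\alpha_0)/65$. □

## IV. Examples

We now prove Theorem 1 by testing each existing objective on a small model. In each example the expert is known, $\Pi=\{\pi_1,\pi_2\}$, and $p\to0$ through rational squares. A policy *errs* when it does not take the expert's action.

### A. Objectives with No Finite Ratio

Let $x,x'$ be absorbing states with two actions each. Let $w$ be a waiting state whose only exit is $x$. Put $\mu(x')=\sqrt p$ and $\mu(w)=1-\sqrt p$. The deterministic policy $\pi_1$ errs only at $x$, and $\pi_2$ errs only at $x'$.

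Both $L_{\rm bc}$ and the nominal occupancy distance are at most $pH$ for $\pi_1$, and equal $\sqrt p$ for $\pi_2$. So both methods select $\pi_1$ for small $p$. However, $G(\pi_2)=H\sqrt p$, while (5) with unit cost on errors gives $G(\pi_1)\ge(1-\sqrt p)(\kappa H-pH^2)$. The ratio is unbounded.

For $L_{\rm dual}$, keep only $x$ and $x'$, with $\mu(x)=p$. Let $\pi_1$ err only at $x$, with probability 1. Let $\pi_2$ err only at $x'$, with probability $\rho_{\rm r}/2$.

Then $L_{\rm dual}(\pi_1)\ge\rho_{\rm r}$ and $L_{\rm dual}(\pi_2)\le\rho_{\rm r}/2$, so $\pi_2$ is selected. But $G(\pi_1)=pH$ and $G(\pi_2)=(1-p)H\rho_{\rm r}/2$, so the ratio is again unbounded. Here $\mathcal P=\{P^o\}$ and $L_{\rm drbc}(\pi_1)=p$, which also justifies Remark 2. □

### B. The Exact DR-BC Objective

Ratio $H^2$ follows from (4). To show that it is tight, let $w$ be a waiting state with exits $y$ and $z$. The state $z$ is absorbing with one action. At $y$, the expert's action leads to an absorbing state $x$ with two actions, and the other action leads to $z$.

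A separate state $y'$ has two actions, which lead to two new absorbing states with one action each. Put $\mu(y')=m$ and $\mu(w)=1-m$, where $m$ solves

$$m/H=(1-m)(\kappa-2pH).$$

The deterministic policy $\pi_1$ errs exactly at $y$ and $x$, and $\pi_2$ errs exactly at $y'$. By (5), $L_{\rm drbc}(\pi_1)\ge(1-m)(\kappa-pH)$. This exceeds $L_{\rm drbc}(\pi_2)=m/H$. So $\pi_2$ is selected, and $G(\pi_2)=mH$.

For every cost, $M_{\pi_1}(w)\le1+Hc(z)$ and $M_{\pi_e}(w)\ge Hc(z)$. By (6), $G(\pi_1)\le(1-m)(\kappa+2pH^2)$. Therefore

$$\frac{G(\pi_2)}{G(\pi_1)}\ge H^2\,\frac{\kappa-2pH}{\kappa+2pH^2}\longrightarrow H^2.\qquad\square$$

## V. Conclusion

For deterministic experts, known nominal dynamics and the uncertainty sets of [1], the approximation ratio of the DR-BC objective can be lowered from $H^2$ to $(1+\varepsilon)H$. Unless P = NP, it cannot be lowered to any constant below $H$ in polynomial time. The threshold is the same at every positive radius, although choosing from a list with a known expert is exactly solvable at radius zero.

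Three cases remain open. For chi-square sets we have the order $H$ but not the constant. For stochastic experts, the stopped loss determines the gap only within a factor $2H$. Finally, our total-variation reductions use the support condition in (1), and we do not know the threshold without it.
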